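# On the Effect of Mask Bias in Least-Squares Phase Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least-squares cost function for recovering an $n$-pixel signal from $L\ge C\log n$ coded diffraction patterns when the mask entries have mean $\mu$ and variance one. The usual theory assumes $\mu=0$, whereas a binary (on-off) mask has $\mu=1$. We show that the critical bias is of order $\min\{\sqrt{L/n},\,n^{-1/4}\}$. Below it, every local minimizer is global. Above it, with oversampled patterns, every object that is not centrosymmetric has spurious local minimizers. For binary masks they persist however large $L$ is, and for $L=o(n^{1/3})$ there are at least $(1-o(1))2^L$ of them. The same count holds without oversampling if the unknown is constrained to be real and the object has nonzero mean. Discarding a vanishing fraction of the data removes all spurious minimizers.

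## I. Introduction

In diffraction imaging, a detector records only the modulus of the Fourier transform of an object. The object and its conjugate reflection, the *twin image*, give the same data, and iterative algorithms often stagnate between the two [2]. A standard remedy is to modulate the object by random masks, which improves both uniqueness and numerical behavior [3], [4]. With a single mask, an exact generalized twin can remain [3], [5].

With several masks there is a well-developed theory. PhaseLift recovers a signal from $O(\log^4n)$ coded diffraction patterns (CDP) [6]. This was reduced to $O(\log^2n)$ in [7] and to $O(\log n)$ in [8]. A cheaper method is to minimize a nonconvex least-squares cost [9]. For $O(n\log n)$ Gaussian measurements, all local minimizers of this cost are global [10]–[12], and with fewer measurements local convexity fails [13]. For CDP, the best landscape result we know is that of Cai, Jin, Wu and Xia [14]. It uses $O(\log n)$ masks and replaces the unknown vector by a matrix with $O(\log^5n)$ columns.

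The guarantees in [6]–[9] and [14] all use masks of mean zero. Li and Zhou [1] likewise state their theory for mean-zero octanary masks. Since these are hard to build, they also minimize the least-squares cost with binary masks, which had been tested for PhaseLift in [15]. They find that binary masks are less effective. With octanary masks, they find that constraining the signal to be real helps.

A mask that only blocks light cannot have mean zero. This raises a question: *how much bias can the masks have before the cost function acquires spurious minimizers?*

In this paper we determine the order of the critical bias. The mean of a mask superimposes an unmasked diffraction pattern, concentrated on a few bright pixels, on the speckle. Above the threshold, these pixels force each exposure to choose between the object and its twin or, for real signals, its negative. Different exposures can choose independently, so in a wide range each further mask doubles our lower bound on the number of minimizers. Below the threshold, or once the bright pixels are discarded, $O(\log n)$ masks give a cost with no spurious minimizer. We know of no earlier landscape result, positive or negative, for biased masks. No theorem of [1] is used.

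Section II describes the model. Section III states the results, and Section IV applies them to specific masks. Section V discusses what remains open. The proofs are in the Appendix.

## II. Biased Masks and the Cost Function

### A. Measurement Model

Let $\Lambda=\{0,\dots,N-1\}^d$, $n=N^d$ and $\mathbb K\in\{\mathbb R,\mathbb C\}$. The signal $x\in\mathbb K^\Lambda$ is a fixed unit vector. Let $q\in\{1,2\}$ be the oversampling factor and $\Gamma=\mathbb Z^d\cap[-qN/2,qN/2)^d$. Put
$$\hat z(k)=\sum_{j\in\Lambda}z_j\chi_k(j),\qquad \chi_k(j)=e^{-2\pi i k\cdot j/(qN)} .$$
Parseval's identity reads $\operatorname{avg}_{k\in\Gamma}|\hat z(k)|^2=\|z\|^2$. Products of vectors are taken entrywise.

The entries of the masks $b_1,\dots,b_L$ are independent copies of a finitely valued random variable $b=\mu+\xi$ with
$$\mu=\mathbb Eb\ge0,\qquad \mathbb E|\xi|^2=1,\qquad |b|\le M,\qquad \operatorname{Var}|b|^2\ge\kappa>0 .$$
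The law of $b$ may depend on $N$. Constants depend only on $d,M,\kappa$ unless stated otherwise. Binary masks, rescaled to $\{0,2\}$, have $\mu=1$ and $\xi=\pm1$.

Writing $g_z(l,k)=\widehat{\xi_lz}(k)$, we have
$$\widehat{b_lz}(k)=\mu\hat z(k)+g_z(l,k).$$

### B. Gradient and Hessian

Let $\Omega\subset\Gamma$ be a deterministic set of retained frequencies. We write $\langle\cdot\rangle$ for the average over $l\le L$ and $k\in\Omega$. With $u=\widehat{b_lz}(k)$, $v=\widehat{b_lx}(k)$ and $R=|u|^2-|v|^2$, the cost function is
$$f_\Omega(z)=\langle R^2\rangle,\qquad z\in\mathbb K^\Lambda .$$
The usual cost is $f=f_\Gamma$. A local minimizer is *spurious* if it is not global.

At a *second-order critical point* the gradient vanishes and the Hessian is positive semidefinite. This means that for every $h\in\mathbb K^\Lambda$, with $h'=\widehat{b_lh}(k)$,
$$\langle R\operatorname{Re}(\bar uh')\rangle=0,\qquad \langle R|h'|^2\rangle+2\langle(\operatorname{Re}\bar uh')^2\rangle\ge0. \tag{1}$$

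## III. Theoretical Results

Throughout, let
$$\mu_*=\min\{\sqrt{L/n},\ n^{-1/4}\}.$$

### A. Absence of Spurious Minimizers

For a parameter $0<\eta\le1/3$ we consider two situations.

- **(i) Small bias:** $\Omega=\Gamma$ and $\mu\le\eta\mu_*$.
- **(ii) Bright pixels discarded:** $|\Omega|\ge(1-\eta)|\Gamma|$, and $\mu|\hat x(k)|\le\eta$ for $k\in\Omega$.

**Lemma III.1.** *If $L\ge C_\eta\log n$, the following hold with probability at least $1-C/n$. The constant $C_0$ does not depend on $\eta$.*

*(P1) For all $w\in\mathbb C^\Lambda$ with $\|w\|\le1/\eta$,*
$$\Delta(w):=\operatorname{avg}_{k\in\Gamma}\Big|\operatorname{avg}_le^{i\operatorname{Re}g_w(l,k)}-\mathbb Ee^{i\operatorname{Re}g_w(1,k)}\Big|\le\eta .$$

*(P2) For all $j$ and $k$, the averages over $l$ of $\xi_{lj}$, $|\xi_{lj}|^2-1$, $g_x(l,k)$ and $|g_x(l,k)|^2-1$ have modulus at most $\eta$.*

*(P3) For all unit $w$ and integers $1\le T\le1/\eta$, we have $\operatorname{avg}_{l,\,k\in\Gamma}|g_x|^2\mathbf 1_{|g_x|>T}|g_w|^2\le C_0/T$.*

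*(P4) For all unit $w$ and all $k$, we have $\operatorname{avg}_l|g_w(l,k)|^2\le C_0(1+n/L)$.*

*Remark.* Cherapanamjeri and Nelson [16] proved a uniform law of type (P1) for Hadamard transforms with polylogarithmically many Gaussian masks. We borrow their idea of treating coordinates in order of size and combine it with Marton's coupling [17].

For a unit vector $w\perp x$, put
$$p=\widehat{b_lw}(k),\quad A=\operatorname{Re}(\bar vp),\quad \sigma^2=\langle|p|^2\rangle,\quad \rho=2\langle A^2\rangle,\quad Q=\langle|p|^4\rangle .$$

**Lemma III.2.** *Consider any sequence of instances with $\eta\to0$, each satisfying (P1)–(P4), $\|x\|_\infty\le\eta$, and (i) or (ii). For any choice of unit vectors $w\perp x$:*

*(a) $\langle|v|^2\rangle\to1$ and $\langle|v|^4\rangle\to2$, while $\langle A\rangle$, $\langle|v|^2A\rangle$ and $\langle|v|^2|p|^2\rangle-\sigma^2$ tend to $0$.*

*(b) $\sigma^2$ and $\rho$ lie in $[1-o(1),C]$, and $\langle A|p|^2\rangle=o(\sqrt Q)$.*

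*(c) If $Q$ is bounded, then $\rho-\sigma^2\to0$ and $\liminf(Q-\sigma^4)>0$.*

**Theorem III.3 (No Spurious Minimizers).** *There are $\eta,C>0$ with the following property. Suppose that $\|x\|_\infty\le\eta$, $L\ge C\log n$, and (i) or (ii) holds. Then, with probability at least $1-C/n$, every second-order critical point of $f_\Omega$ is a unimodular multiple of $x$, and $f_\Omega\ge1/2$ on $x^\perp$.*

### B. Existence of Spurious Minimizers

Now fix an object $X\in L^2([0,1]^d;\mathbb K)$ of norm one. Let $x$ be the vector of its averages over the $n$ pixels, normalized to unit length, and let $N\to\infty$. "With high probability" means with probability tending to one. We always assume $L\ge C\log n$. If $\mathbb K=\mathbb R$, we assume that the masks are real.

**Lemma III.4.** *We have $\|x\|_\infty\to0$, and for each $\eta>0$ only $o(n)$ frequencies satisfy $\mu|\hat x(k)|>\eta$. With high probability, the zeros of $f$ are exactly the unimodular multiples of $x$ in $\mathbb K^\Lambda$, $f\ge1/3$ on $x^\perp$, and*
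$$\|z\|^2\le C\big(1+\sqrt{f(z)}\big)\quad\text{for all }z. \tag{2}$$

So the data determine the signal, whatever the bias.

**Definition.** The twin of $X$ is $\tilde X(t)=\overline{X(\mathbf 1-t)}$, and its discretization is $\tilde x$. We call $X$ *centrosymmetric* if $\tilde X$ is a unimodular multiple of a translate of $X$, both being extended by zero. We distinguish two cases.

- **(T)** $q=2$ and $X$ is not centrosymmetric. Put $x'=\tilde x$.
- **(R)** $\mathbb K=\mathbb R$ and $\alpha:=\int X\ne0$. Put $x'=-x$.

In both cases $|\widehat{x'}|=|\hat x|$. Case (R) includes every nonnegative image.

**Lemma III.5.** *Assume (T) or (R). There is $\gamma=\gamma(X)>0$ such that, for large $N$, the set*
$$\mathcal N=\Big\{y:\ \max_k\big||\hat y(k)|-|\hat x(k)|\big|\le\gamma\sqrt n\Big\}$$
*carries a continuous function $\lambda:\mathcal N\to\{0,1\}$ with $\lambda(x)=0$ and $\lambda(x')=1$. Here $y$ ranges over $\mathbb C^\Lambda$ in case (T) and over $\mathbb R^\Lambda$ in case (R).*

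**Theorem III.6 (Many Minimizers).** *Assume (T) or (R). Let $1\le s\le L$ satisfy*
$$\varepsilon:=\frac{Ls}{\mu^2n}+\frac{Ls^2}{n}\to0,$$
*and put $H=q^{-d}(\gamma/2)^4\mu^4n/L$. With high probability, $f$ has at least*
$$(1-o(1))\sum_{r\le s}\binom Lr$$
*spurious local minimizers, all of cost $o(H)$. Along any path joining two of them, or joining one of them to a global minimizer, the cost exceeds $H$ somewhere.*

**Theorem III.7 (Persistence).** *Suppose that $\mu^4n\to\infty$ and $\mu^2L\to\infty$, with no upper bound on $L$. Then $f$ has a spurious local minimizer with high probability in each of these cases:*

*(a) (T) holds.*

*(b) (R) holds, $q=1$ and $|\alpha|\le\alpha_0$, where $\alpha_0>0$ is a constant.*

**Corollary III.8 (Critical Bias).** *Assume (a) or (b) above, or assume (R) and $L\le\sqrt n$. With high probability:*

- *if $\mu\le\eta\mu_*$, then $f$ has no spurious local minimizer;*
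- *if $\mu/\mu_*\to\infty$, then $f$ has a spurious local minimizer.*

*For every object and every bias, the cost $f_\Omega$ with $\Omega=\{k:\mu|\hat x(k)|\le\eta\}$ omits a fraction $o(1)$ of the data and, with high probability, has no spurious local minimizer.*

*Remark.*

1. The set $\Omega$ can be read from one unmasked exposure, which the binary-mask experiment of [1] already records.
2. The order $\log n$ cannot be lowered. With at most $\frac12\log_2n$ binary masks, some pixel is blocked in every exposure with high probability. This coupon-collector obstruction appears in [7].

## IV. Examples

The examples below are analytical; no simulations are reported.

### A. Binary Masks

Take $\mu=1$ and $s=L=o(n^{1/3})$. Under (T) or (R), Theorem III.6 gives at least $(1-o(1))2^L$ spurious minimizers, separated by barriers of height at least of order $n/L$. Thus the real-valuedness constraint, which is helpful in the octanary experiments of [1], comes with exponentially many traps when the masks are binary.

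### B. Octanary Masks with Leakage

Let $\xi$ have the octanary law used in [1], and let $\mu$ represent unmodulated light leaking through the mask. For $L\le\sqrt n$ and $\mathbb K=\mathbb C$, the tolerable leakage in case (T) has order $\sqrt{L/n}$. This is only $\sqrt L$ times the typical sample mean of an unbiased mask.

### C. Complex Signals without Oversampling

This setting lies outside (T) and (R). Even here, no number of binary masks suffices for all signals.

**Proposition IV.1.** *Let $d=q=1$, $\mathbb K=\mathbb C$, let $n$ be even and large, and let $x_j=(1+i(-1)^j)/\sqrt{2n}$. With binary masks, almost surely $f$ has a spurious local minimizer for all sufficiently large $L$.*

## V. Conclusion and Discussion

The least-squares cost tolerates mask bias only up to order $\min\{\sqrt{L/n},n^{-1/4}\}$. Binary masks are far above this level. The obstruction lies in a vanishing fraction of the data, and discarding that fraction removes it.

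Three questions remain open. We have found the order of the threshold but not its constant. For complex signals without oversampling we have a counterexample, but no threshold for a general object. Finally, our results describe the landscape and do not estimate how often a randomly initialized line search method is trapped.

## Appendix

### A. Lemmas and Proofs

**Proof of Lemma III.1.** Property (P2) follows from Bernstein's inequality and a union bound. Property (P4) follows from the bound $C(\sqrt L+\sqrt n)$ on the norm of the matrix $(\xi_{lj})$, which fails with probability $O(e^{-n})$ [18, Thm. 4.4.5].

*(P3).* Since $|\xi|\le2M$, we can write $\xi=M(\zeta+\zeta')$ with $|\zeta|=|\zeta'|=1$. Ordering the two terms at random makes both centered. It suffices to prove (P3) with $g_w$ replaced by $\widehat{\zeta_lw}$.

Extend $\zeta_l$ by independent signs to the grid of side $qN$, and put $\phi=|g_x|^2\mathbf 1_{|g_x|>T}$. The matrix $Z_l$ of the form $w\mapsto\operatorname{avg}_k\phi|\widehat{\zeta_lw}|^2$ is unitarily conjugate to $\operatorname{diag}\phi$. For a small constant $\theta$ and unit $w$, Cauchy–Schwarz and subgaussian tails therefore give
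$$w^*\mathbb Ee^{\theta Z_l}w=1+\operatorname{avg}_k\mathbb E(e^{\theta\phi}-1)|\widehat{\zeta_lw}|^2\le1+C/T .$$
The Ahlswede–Winter inequality [19] states that
$$\mathbb P\Big(\lambda_{\max}\Big(\sum_l Z_l\Big)>tL\Big)\le|\Gamma|e^{-\theta tL}\|\mathbb Ee^{\theta Z_1}\|^L .$$
For $t=(C+1)/(\theta T)$ this is at most $|\Gamma|e^{-\eta L}$. A union bound over $T$ proves (P3).

*(P1).* In this part, constants also depend on $\eta$. We use Marton's inequality [17]: a law $\pi'$ on $L$ coordinates can be coupled with a product law $\pi$ so that the expected fraction of differing coordinates is at most $\sqrt{D(\pi'\|\pi)/(2L)}$. Here $D$ is relative entropy.

By Parseval, $\Delta$ is $4M$-Lipschitz. Round real and imaginary parts toward zero to multiples of $\eta/(16M\sqrt n)$. It suffices to prove $\Delta\le\eta/2$ for rounded vectors. Suppose that this fails with probability greater than $1/n$. On the failure event, choose a violating $w$ as a function of the masks.

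List the pixels $j_1,\dots,j_n$ by decreasing $|w_j|$, and put
$$Y_r=(j_r,w_{j_r}),\qquad K_r=(\xi_{l,j_r})_{l\le L}.$$
Each $Y_r$ has at most $n^C$ values. For $r>r_0:=\min\{n,\lceil\eta^{-2}\rceil\}$ we have $|w_{j_r}|\le1$.

Let $m=\lfloor\log_2n\rfloor+1$ and $\nu_t=\lceil\eta^2m2^t|w_{j_{2^t}}|^2\rceil$ for $0\le t<m$. Monotonicity gives $\sum_t2^t|w_{j_{2^t}}|^2\le2\|w\|^2$, so $\sum_t\nu_t\le3m$. Hence $(\nu_t)$ has at most $\binom{4m}m\le n^C$ values. There is therefore a part of the failure event, of probability at least $n^{-C}$, on which $(\nu_t)$ and $Y_1,\dots,Y_{r_0}$ are constant. Let $\mathbb P'$ and $\mathbb E'$ denote conditioning on it.

Let $\pi$ be the law of $L$ independent copies of $\xi$. Let $D_r$ be the relative entropy, with respect to $\pi$, of the $\mathbb P'$-law of $K_r$ given $(Y_{\le r},K_{<r})$. A value of $(Y_{\le s},K_{\le s})$ prescribes $s$ distinct columns of $(\xi_{lj})$. Its $\mathbb P'$-probability is therefore at most $n^C\prod_{r\le s}\pi(K_r)$. Taking logarithms and using the chain rule gives
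$$\sum_{r\le s}\mathbb E'D_r\le C\log n+\sum_{r\le s}\operatorname{Ent}(Y_r\mid Y_{<r},K_{<r})\le Cs\log n, \tag{3}$$
where $\operatorname{Ent}$ is Shannon entropy.

For each $r$, apply Marton's coupling to this conditional law, with fresh randomness, to obtain $K_r'=(\xi'_{l,j_r})_l$. Given $\mathcal G_r=\sigma(Y_{\le r},K_{<r},K'_{<r})$, the column $K'_r$ has law $\pi$. By (3) and Cauchy–Schwarz,
$$\mathbb E'\operatorname{avg}_l\|(\xi_l-\xi_l')w\|^2\le C\sum_t\frac{\nu_t}{m2^t}\sum_{2^t\le r<2^{t+1}}\sqrt{\frac{\mathbb E'D_r}{L}}\le C\sqrt{\frac{\log n}L}.$$
By Parseval, replacing $\xi$ with $\xi'$ changes $\mathbb E'\Delta(w)$ by at most $C(\log n/L)^{1/4}$.

Fix $k$, and put $a_r=w_{j_r}\chi_k(j_r)$ and $\psi(a)=\mathbb Ee^{i\operatorname{Re}(\xi a)}$. For $|a|\le1$ we have $|\psi(a)|\ge1-|a|^2/2\ge e^{-|a|^2}$. Define
$$U_l=\frac{\prod_re^{i\operatorname{Re}(\xi'_{l,j_r}a_r)}}{\prod_{r>r_0}\psi(a_r)},\qquad U=\prod_{r\le r_0}\psi(a_r).$$
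Then $|U_l|\le C$ and $U$ is deterministic. Since $a_r$ is $\mathcal G_r$-measurable, successive conditioning gives $\mathbb E'U_l=U$ and $\mathbb E'U_l\overline{U_{l'}}=|U|^2$ for $l\ne l'$.

The $k$th term of $\Delta(w)$, computed with $\xi'$, is at most $|\operatorname{avg}_lU_l-U|$. Its mean is thus at most $C/\sqrt L$. We conclude that
$$\eta/2\le\mathbb E'\Delta(w)\le C(\log n/L)^{1/4}+C/\sqrt L,$$
which is false for large $C_\eta$. ∎

**Proof of Lemma III.2.** We may pass to subsequences freely. Norms $L^2,L^4$ refer to $\langle\cdot\rangle$, and UI means uniformly integrable. We repeatedly use the fact that $FG$ is UI if $|F|^2$ is UI and $G$ is bounded in $L^2$.

*Step 1: removing the unmasked pattern.* Put $g=g_x$, so that $v-g=\mu\hat x$. We claim that $\|v-g\|_{L^4}\to0$ and $\|(v-g)p\|_{L^2}\to0$. Under (ii) this is clear, since $\sigma\le C$. Under (i), the bound $|\hat x|\le\sqrt n$, Parseval and (P4) give
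$$\langle|\mu\hat x|^4\rangle\le\mu^4n\to0,\qquad \|\mu\hat x\,p\|_{L^2}\le\mu^2\sqrt n+\mu\sqrt{C_0(1+n/L)}\to0 .$$
By Cauchy–Schwarz, it suffices to prove the lemma with $g$ in place of $v$.

*Step 2: the limit law.* Compare the empirical law of $(\hat w(k),g_w,g)$ with its *reference law*, in which $k$ is uniform on $\Gamma$ and the mask is drawn afresh. Both are tight. By (P1) and $|\Omega|/|\Gamma|\to1$, their characteristic functions differ by $o(1)$. So they have a common limit $(W,G,V)$ along a subsequence.

Under the reference law, given $k$, the variable $g_w$ is centered, has variance one and is uniformly subgaussian. Hence $\mathbb E[G\mid W]=0$ and $\mathbb E|G|^2=1$.

We show that $V$ is a standard complex Gaussian independent of $(W,G)$. Given $k$, the reference characteristic function of $(g_w,g)$ is
$$\Phi_k(\beta_1,\beta_2)=\prod_j\psi\big((\beta_1w_j+\beta_2x_j)\chi_k(j)\big).$$
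Let $J=\{j:|w_j|>\sqrt\eta\}$. Then $\|x_J\|^2\le\eta$, so deleting $x_J$ changes $\Phi_k$ by $o(1)$. Outside $J$, use
$$\log\psi(a)=-\tfrac14|a|^2-\tfrac14\operatorname{Re}(a^2\mathbb E\xi^2)+O(|a|^3).$$
Orthogonality gives $\sum_{j\notin J}w_j\bar x_j\to0$. The sums of $w_jx_j\chi_k(j)^2$ and of $x_j^2\chi_k(j)^2$ over $j\notin J$ have mean square in $k$ at most $2^d\eta^2$, because doubling modulo $qN$ is at most $2^d$-to-one. Therefore
$$\Phi_k(\beta_1,\beta_2)-e^{-|\beta_2|^2/4}\Phi_k(\beta_1,0)\to0$$
in probability over $k$, which proves the assertion.

*Step 3: uniform integrability.* By (P2) and Parseval, the means of $|g_w|^2$ and $|g|^2$ over all $(l,k)$ converge to the means of their limits. Hence both are UI. By (P3), so are $|gg_w|^2$ and $|g|^4$.

Write $p=p_0+p_1$, where $p_0=\operatorname{avg}_lp$ depends only on $k$. By (P2), both $p_1-g_w$ and $g(p_1-g_w)$ tend to zero in $L^2$. Thus $|p_1|^2$ and $|gp_1|^2$ are UI, and $(p_0,p_1,g)$ converges in law to $(W_0,G,V)$, where $W_0=(\lim\mu)W$. Moreover,
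$$\sigma^2=\langle|p_0|^2\rangle+1+o(1),\qquad \langle|gp_0|^2\rangle=\langle|p_0|^2\rangle+o(1),$$
the latter by (P2).

*Step 4: parts (a) and (b).* In the expansions of $|gp|^2$ and $(\operatorname{Re}\bar gp)^2$, the cross terms between $p_0$ and $p_1$ are UI. Their means tend to zero because $\mathbb E[G\mid W,V]=0$. Hence $\langle|gp|^2\rangle=\sigma^2+o(1)$ and
$$C\ge\rho\ge2\mathbb E(\operatorname{Re}\bar VG)^2-o(1)=1-o(1).$$
The other integrands in (a) are UI, so their limits follow from Step 2.

By (P2) and Jensen's inequality, $|\langle\bar g|p_0|^2p_0\rangle|\le\eta\sigma\sqrt Q$. The remaining term
$$Q^{-1/2}\bar g\,\big(|p|^2p-|p_0|^2p_0\big)$$
is bounded by $C|gp_1|\cdot Q^{-1/2}(|p|^2+|p_0|^2)$, so it is UI. Along a subsequence on which $Q^{-1/2}$ converges, its limit is odd in $V$ and has mean zero. This proves (b).

*Step 5: part (c).* If $Q$ is bounded, then $|p|^2$ and $|gp|^2$ are UI. So $\rho$ and $\sigma^2$ both tend to $\mathbb E|W_0+G|^2$.

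Suppose that $Q-\sigma^4\to0$. Then $|W_0+G|$ is constant, so $|p|^2$ converges in probability to a constant under the reference law. Its conditional moments given $k$ are bounded in terms of $|\hat w(k)|$, which is tight. Hence $\mathcal V(k)=\operatorname{Var}(|p|^2\mid k)\to0$ in probability.

Let $j$ maximize $|w_j|$, let $b^{(j)}$ be the fresh mask entry there, and put
$$h=\mathbb E[|p|^2\mid b^{(j)},k]-\mathbb E[|p|^2\mid k].$$
Then $\mathbb E[h^2\mid k]\le\mathcal V(k)$ and $|h|\le C(1+|\hat w(k)|)$, so $\mathbb E|h|\to0$. Parseval gives $\operatorname{avg}_kh=|w_j|^2(|b^{(j)}|^2-\mathbb E|b|^2)$. Since $\operatorname{Var}|b|^2\ge\kappa$, it follows that $\|w\|_\infty\to0$.

Let $\Sigma_j$ be the covariance matrix of $\xi w_j\chi_k(j)\in\mathbb R^2$. The $2\times2$ matrix $\sum_j\Sigma_j$ has trace one, so its squared Frobenius norm is at least $1/2$. The terms of $|p|^2$ that are bilinear in two different entries of $\xi$ are orthogonal to all other terms. Therefore
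$$\mathcal V(k)\ge2\sum_{j\ne j'}\operatorname{tr}\Sigma_j\Sigma_{j'}\ge1-2\|w\|_\infty^2\to1,$$
a contradiction. ∎

**Proof of Lemma III.4.** Absolute continuity of $\int|X|^2$ gives $\|x\|_\infty\to0$. Put
$$\hat X(\zeta)=\int X(t)e^{-2\pi i\zeta\cdot t/q}\,dt,$$
and let $\mathcal Fy=n^{-1/2}\hat y$ on $\Gamma$, extended by zero to $\mathbb Z^d$. Then $\mathcal Fx\to\hat X$ pointwise. Both have squared $\ell^2$ norm $q^d$, so the convergence holds in $\ell^2$.

Given $\delta>0$, there is thus a fixed finite set outside which $\sum|\hat x(k)|^2\le\delta n$ for large $N$. Hence at most $O(1)+\delta M^2n/\eta^2$ frequencies satisfy $\mu|\hat x(k)|>\eta$. Since $\delta$ is arbitrary, this number is $o(n)$.

Theorem III.3, proved below from Lemmas III.1 and III.2, now applies in situation (ii). Since $f\ge\frac23f_\Omega$, it gives the claims about the zeros and about $x^\perp$. Finally, (P2) gives $\operatorname{avg}_l|b_{lj}|^2\ge1/2$. Hence $\sqrt{f(z)}\ge\operatorname{avg}R\ge\frac12\|z\|^2-M^2$, which is (2). ∎

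**Proof of Lemma III.5.** In case (R), take $\gamma=|\alpha|/2$ and let $\lambda$ record the sign of $\alpha\hat y(0)$. In case (T) we use the classical description of Fourier ambiguities by complex zeros [20].

Let $\mathcal S$ be the set of $Z\in L^2([0,1]^d;\mathbb C)$ with $|\hat Z|=|\hat X|$ on $\mathbb Z^d$. Identify $Z$ with $(\hat Z(k))_k$. Then $\mathcal S$ is closed and dominated in $\ell^2$, hence compact. Since $q=2$, the numbers $|\hat Z(k)|^2$ determine the autocorrelation of $Z$ on $[-1,1]^d$. Thus
$$\hat Z(\zeta)\overline{\hat Z(\bar\zeta)}=\hat X(\zeta)\overline{\hat X(\bar\zeta)}\qquad(\zeta\in\mathbb C^d,\ Z\in\mathcal S). \tag{4}$$

Choose a real ball on which $\hat X\ne0$. Suppose that $\hat X$ and $\widehat{\tilde X}$ had the same zeros, with multiplicity, on the complexification of every real line meeting this ball. By Hadamard factorization, a smooth logarithm of their quotient would be affine on every segment in the ball, hence affine. It is purely imaginary there. By analytic continuation, $X$ would be centrosymmetric.

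So on some such line there is a complex point at which their orders of vanishing differ. Let $\nu(Z)$ be the order of $\hat Z$ at that point, along that line. By (4), the zeros of all the $\hat Z$ on the line lie in one fixed discrete set. The argument principle then shows that $\nu$ is continuous on $\mathcal S$. Hence
$$\mathcal S_0=\{\nu=\nu(X)\}\ni X,\qquad \mathcal S_1=\mathcal S\setminus\mathcal S_0\ni\tilde X$$
are disjoint compact sets. Let $3\delta>0$ be their $\ell^\infty$ distance.

We next claim that $\||\mathcal Fy_N|-|\hat X|\|_\infty\to0$ implies $\operatorname{dist}_\infty(\mathcal Fy_N,\mathcal S)\to0$. Along a subsequence, $\mathcal Fy_N$ converges pointwise to some $W$ with $|W|=|\hat X|$. The convergence is uniform because $\hat X$ vanishes at infinity.

The measures $n^{-1/2}\sum_j(y_N)_j\delta_{j/N}$ on $(\mathbb R/2\mathbb Z)^d$ have uniformly bounded Fourier coefficients. They therefore converge as distributions to the $L^2$ function with coefficients $W$. This function is supported in $[0,1]^d$, so $W\in\mathcal S$, proving the claim.

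Since $\mathcal Fx\to\hat X$ uniformly, it follows that for small $\gamma$ and large $N$ every $y\in\mathcal N$ has $\mathcal Fy$ within $\delta$ of exactly one of $\mathcal S_0,\mathcal S_1$. Let $\lambda(y)$ be the index of that set. ∎

### B. Proof of Theorem III.3

By Lemma III.1, it suffices to show that (P1)–(P4) imply the conclusions when $\eta$ is small. Otherwise there is a sequence of counterexamples with $\eta\to0$, to which Lemma III.2 applies.

For unit $w\perp x$, the inequality $Q\ge\sigma^4$ gives
$$f_\Omega(tw)\ge\langle|v|^4\rangle-\langle|v|^2|p|^2\rangle^2/\sigma^4\to1 .$$
This proves the bound on $x^\perp$.

Now let $z$ be a second-order critical point that is not a unimodular multiple of $x$. After multiplication by a unimodular scalar, $z=ax+tw$ with $a,t\ge0$ and unit $w\perp x$. As in [10]–[12], we test (1) in the span of $x$ and $z$.

Taking $h=z$ gives $\langle|u|^4\rangle=\langle|u|^2|v|^2\rangle$, so $\langle|u|^4\rangle\le\langle|v|^4\rangle$. Also $\langle|u|^2\rangle\ge(1-o(1))(a^2+t^2)$. Hence $a$, $t$ and $t^4Q$ are bounded.

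Substitute
$$R=(a^2-1)|v|^2+2atA+t^2|p|^2$$
into (1). The first-order conditions along $x$ and $w$, and the second-order condition along $x$, become
$$(2+o(1))\,a(a^2-1)+at^2(\rho+\sigma^2)=o(t), \tag{5}$$
$$(a^2-1)(t\sigma^2+o(1))+a^2t\rho+t^3Q=o(t^2\sqrt Q), \tag{6}$$
$$6a^2-2+t^2(\rho+\sigma^2)\ge-o(1). \tag{7}$$
Pass to a subsequence on which all bounded quantities converge, with $a\to a_0$.

*Case $t\to0$.* By (7), $a_0^2\ge1/3$. Then (5) gives $a^2-1=o(t)$. In particular $t>0$, since otherwise $z=x$. Dividing (6) by $t$ gives
$$\rho+t^2Q=o(1)+o(t\sqrt Q).$$
This contradicts $\rho\ge1-o(1)$.

*Case $\lim t>0$.* Now $Q$ is bounded, so $\rho=\sigma^2+o(1)$. Put $\tau=\lim t^2\sigma^2>0$. If $a_0>0$, then (5) gives $\tau=1-a_0^2$. If $a_0=0$, then (7) gives $\tau\ge1$. In either case, multiplying (6) by $t$ yields
$$\lim t^4Q=(1-2a_0^2)\tau\le\tau^2 .$$
This contradicts Lemma III.2(c). ∎

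### C. Proofs of the Existence Results

We work on the events of Lemmas III.1 and III.4. By (2), sublevel sets of $f$ are compact. We use the following principle. If a relatively open and closed part of $\{f\le B\}$ contains a point with $f<B$, then a minimizer of $f$ on that part is a local minimizer of $f$.

**Proof of Theorem III.6.** Since $L=o(n)$ and $\mu^2n/\log n\to\infty$, Hoeffding's inequality gives, with high probability,
$$\max_{l,k}|g_x|\le C\sqrt{\log n}\le\tfrac12\gamma\mu\sqrt n. \tag{8}$$
If $f(z)\le H$, then every measurement satisfies
$$\big||u|-|v|\big|^4\le R^2\le L|\Gamma|H=(\gamma\mu\sqrt n/2)^4 .$$
Together with (8), this shows that $b_lz/\mu\in\mathcal N$ for every $l$. The label
$$S(z)=\{l:\lambda(b_lz/\mu)=1\}$$
is therefore locally constant on $\{f\le H\}$.

We show that most labels of size at most $s$ occur. For $|S|\le s$, put
$$z_S=x+\mu\sum_{l\in S}\bar\xi_l\,(x'-x).$$
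Let $x^{(l)}=x'$ for $l\in S$ and $x^{(l)}=x$ otherwise. Then
$$b_lz_S=\mu x^{(l)}+\xi_lx+e_l,\qquad e_l=\mu\Big(b_l\sum_{l'\in S}\bar\xi_{l'}-\mathbf 1_{l\in S}\Big)(x'-x).$$
The entries of $e_l$ are independent and centered, with fourth moments at most $C\mu^4s^2|x_j'-x_j|^4$. Hence $\mathbb E|\hat e_l(k)|^4\le C\mu^4s^2$.

Because $|\hat x^{(l)}|=|\hat x|$, the residual at $z_S$ is
$$R=2\mu\operatorname{Re}\big(\bar g_x(\hat x^{(l)}-\hat x)\big)+2\operatorname{Re}\big(\overline{\hat e_l}\,(\mu\hat x^{(l)}+g_x)\big)+|\hat e_l|^2 .$$
By Parseval, $W_S=f(z_S)+\operatorname{avg}_{l,k}|\hat e_l(k)|^4$ therefore satisfies
$$\mathbb EW_S\le C(\mu^2s+\mu^4s^2)=O(\varepsilon H).$$
By Markov's inequality, the expected fraction of sets $S$ with $W_S>\sqrt\varepsilon H$ is $O(\sqrt\varepsilon)$. So that fraction is $o(1)$ with high probability.

For each remaining $S$ we have $f(z_S)\le\sqrt\varepsilon H$ and $\max_{l,k}|\hat e_l|\le\gamma\mu\sqrt n/2$. By (8), the segment from $x^{(l)}$ to $b_lz_S/\mu$ lies in $\mathcal N$. Hence $S(z_S)=S$, and the principle gives a local minimizer with label $S$ and cost at most $\sqrt\varepsilon H$.

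The global minimizers form a circle or two points, so they carry at most two labels. We discard those labels. A path between points with different labels must leave $\{f\le H\}$. ∎

**Proof of Theorem III.7.** Let $B\ge1$ and $f(z)\le B$. For each $k$, average the inequality
$$\mu\big||\hat z(k)|-|\hat x(k)|\big|\le\big||u|-|v|\big|+|g_z|+|g_x|$$
over $l$. By (2) and (P4),
$$\frac{\max_k\big||\hat z(k)|-|\hat x(k)|\big|}{\sqrt n}\le CB^{1/4}\Big((\mu^4n)^{-1/4}+(\mu^2L)^{-1/2}\Big).$$
Let $B\to\infty$ so slowly that the right side tends to zero. Then $\{f\le B\}\subset\mathcal N$.

*(a)* At $\tilde x$, the terms $\mu^2|\hat x|^2$ cancel in the residual. Hence $\mathbb ER^2\le C(1+|\hat x(k)|^2)$ and $\mathbb Ef(\tilde x)\le C$. So $f(\tilde x)<B$ with high probability, and the part of $\{f\le B\}$ with $\lambda=1$ contains a local minimizer. It is spurious, because $\lambda=0$ on the connected circle $\{e^{i\theta}x\}\subset\mathcal N$.

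*(b)* Put $e=n^{-1/2}\mathbf 1$, $\alpha_N=e^Tx\to\alpha$ and $x^-=x-2\alpha_Ne$. This changes only the sign of $\hat x(0)$. At $z=x^-$,
$$u-v=-2\alpha_N\big(g_e+\mu\sqrt n\,\mathbf 1_{k=0}\big),\qquad u+v=g_x+g_{x^-}+2\mu\hat x(k)\mathbf 1_{k\ne0}.$$
Since $|R|\le|u-v||u+v|$, we get
$$(\mathbb ER^4)^{1/2}\le C\alpha^2\big(1+|\hat x(k)|^2+n\mathbf 1_{k=0}\big).$$
By Minkowski's inequality, the contribution $\operatorname{avg}_kR^2$ of each mask has $L^2(\mathbb P)$ norm at most $C\alpha^2$. For small $\alpha_0$, Chebyshev's inequality gives $f(x^-)<1/4$ with high probability.

On $\{f\le1/4\}$ we have $\hat z(0)\ne0$ because $z\in\mathcal N$, and $x^Tz\ne0$ by Lemma III.4. So the sign of $\alpha\hat z(0)\,x^Tz$ is locally constant there. It is positive at $\pm x$. It is negative at $x^-$, since $x^Tx^-=1-2\alpha_N^2>0$. The principle gives a spurious local minimizer. ∎

**Proof of Corollary III.8.** The assertions of absence follow from Theorem III.3 and Lemma III.4.

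Suppose that $\mu/\mu_*\to\infty$. Passing to subsequences, we may assume that $\mu^2n/L$ either tends to infinity or is bounded. In the first case, which always occurs if $L\le\sqrt n$, apply Theorem III.6 with $s=1$. In the second case $\mu^4n\to\infty$, and hence
$$\mu^2L=\frac{\mu^4n}{\mu^2n/L}\to\infty .$$
Then Theorem III.7 applies. ∎

**Proof of Proposition IV.1.** Let $F=\mathbb Ef$, $Z=zz^*-xx^*$ and $P_{jj'}=\operatorname{Re}\big(\chi_k(j)Z_{jj'}\overline{\chi_k(j')}\big)$. The residual is $b_l^TPb_l$, so
$$\mathbb ER^2=\big(|\hat z(k)|^2-|\hat x(k)|^2+\operatorname{tr}Z\big)^2+4\|P\mathbf 1\|^2+2\sum_{j\ne j'}P_{jj'}^2. \tag{9}$$
The average of $2P_{jj'}^2$ over $k$ is $|Z_{jj'}|^2$ if $j-j'\not\equiv0,n/2\pmod n$. It is $2(\operatorname{Re}Z_{jj'})^2$ otherwise.

Write $x=(e_0+ie_1)/\sqrt2$, where $e_0=n^{-1/2}\mathbf 1$ and $e_1=n^{-1/2}((-1)^j)_j$. At $z=\bar x$ we have $Z=i(e_0e_1^T-e_1e_0^T)$. The first two terms of (9) then vanish for every $k$, so $F(\bar x)\le2$.

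Now suppose that $F(z)\le3$. The mean residual is $2\operatorname{tr}Z$, so $\|z\|$ is bounded. Put $c_r=e_r^Tz$ and $\beta=e_1^TZe_0=c_1\bar c_0-i/2$. The three terms of (9) give the following.

- The first, at $k\equiv0$ and $k\equiv n/2$, forces $|c_0|^2$ and $|c_1|^2$ to equal $\frac12+O(n^{-1/2})$.
- The second, at the same two frequencies, contributes at least $8(\operatorname{Re}\beta)^2$ to $F$.
- The third contributes at least $2|\beta|^2-O(1/n)$, because deleting the two exceptional diagonals of $Z$ changes $e_1^TZe_0$ by $O(1/n)$.

Consequently $F\ge3-o(1)$ where $\operatorname{Im}(c_1\bar c_0)=0$, and $F\ge\frac12-o(1)$ where $\operatorname{Im}(c_1\bar c_0)<0$.

For large $n$, the bounded open set $\{F<5/2,\ \operatorname{Im}(c_1\bar c_0)<0\}$ thus contains $\bar x$ and has $F=5/2$ on its boundary. As $L\to\infty$, almost surely $f\to F$ uniformly on its closure. So for large $L$, the minimum of $f$ on the closure is positive and is attained in the interior. ∎
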